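# Computing All Delay Bounds That Admit Nonblocking Decentralized Control of Discrete-Event Systems with Nested Observations

Claude

*Autonomous unpublished manuscript*

**Abstract**—Delay coobservability tells whether local supervisors can achieve a given language under given delay bounds. We address the corresponding design question: for which delay bounds do safe and nonblocking supervisors exist at all? Delays are counted in event occurrences, decisions are fused conjunctively, and the closed-loop behavior must not depend on the actual delays. When the observable event sets are nested, we compute the entire set of feasible delay vectors. Finitely many designs, each made of finite automata and countdown timers, cover this possibly infinite set. For a fixed number $h$ of distinct observable event sets, deciding feasibility is $h$-EXPTIME-complete, as it is without delays. This holds even if the bounds are binary and some are required to be arbitrarily large. A finite delay margin is at most $h$-fold exponential, and this height is attained. The computability result also holds for a robust variant in which the behavior may depend on the delays. For any family of observable event sets that is not nested, feasibility is undecidable.

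## I. Introduction

In decentralized control of discrete-event systems (DESs), several supervisors with partial observations jointly restrict a plant. Coobservability characterizes the controllable languages they can achieve [1]. Over a network, their decisions may rest on outdated observations [2]. Xu, Shu, and Lin showed that delay coobservability is then the appropriate condition for deterministic nonblocking control, and gave a test for it [3], [4]. Hou, Li, Ji, Wang, and Weng found a test that is polynomial in the delay bounds [5].

These tests fix both the language and the bounds. A designer whose specification fails the test can settle for a nonblocking sublanguage or pay for faster channels. To choose, the designer needs to know which delay bounds can be tolerated by *some* supervisors.

Trying the bounds one after another does not answer this question, since the search need not end. Nor does treating the delay as infinite. A fast supervisor can hold the plant until the command of a slow one has arrived. Every finite bound may then be tolerable although no single design tolerates them all (Section V).

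In this paper, we solve the problem in the model of [3]–[5] when the observable event sets are totally ordered by inclusion. The controllable event sets are arbitrary, and the delays need not follow the order of the observations. This covers, for example, a fast local supervisor working with a slower supervisor that sees more. Let $h$ be the number of distinct observable event sets.

1. The set of feasible delay vectors is computable. There is a computable cutoff $C$ such that lowering all bounds above $C$ to $C$ does not change feasibility. Beyond the cutoff, only the preset of at most $h$ timers in each supervisor has to change (Theorems 1 and 2).
2. For fixed $h$, it is $h$-EXPTIME-complete to decide whether given binary bounds on some channels can be combined with arbitrarily large bounds on the others. If they cannot, the largest tolerable common bound on the others is at most $h$-fold exponential. This height is attained (Theorems 3 and 4).
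3. Nestedness cannot be weakened as a condition on the observable event sets (Proposition 3).

The first result also holds for the robust problem of Section II, which drops determinism.

Earlier synthesis methods for networked DESs, such as [6]–[8], take the bounds as given. The closest results on unknown bounds concern games. Fränzle, Winter, and Zimmermann decide whether one controller wins under every constant delay [9]. Zimmermann optimizes timing parameters in two-player games of perfect information [10]. Jacobs, Tentrup, and Zimmermann decide whether a synchronous distributed system with ordered information can be synthesized for some parameter values [11]. In our problem the delays vary during a run, and the supervisors share no clock: arbitrarily many events may occur between two observations. To our knowledge, the feasible set was not previously known to be computable.

Section II states the problem, and Section III solves it. Section IV treats complexity. Section V gives an example, Section VI considers arbitrary observations, and Section VII concludes.

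## II. Preliminaries

### A. Notation

The plant is a deterministic finite automaton $G=(Q,\Sigma,\delta,\Gamma,q_0,Q_m)$, where $\Gamma(q)$ is the set of events active at $q$. Its generated and marked languages are $\mathcal L(G)$ and $\mathcal L_m(G)$. The specification is a subautomaton $H$ containing $q_0$, whose transitions are called *legal*. For a string $s$, let $s_{-m}$ be its prefix of length $\max\{0,|s|-m\}$.

Supervisor $i\in I=\{1,\dots,n\}$ observes $\Sigma_{o,i}$ through the natural projection $P_i$ and controls $\Sigma_{c,i}$. Let $I^c(\sigma)=\{i:\sigma\in\Sigma_{c,i}\}$. The observations are *nested* if the sets $\Sigma_{o,i}$ are totally ordered by inclusion.

We write $\nu$ for the total size of $G$, $H$, and the event sets. Let $\exp_0(x)=x$ and $\exp_{h+1}(x)=2^{\exp_h(x)}$. The class $h$-EXPTIME consists of the problems decidable in time $\exp_h(\mathrm{poly})$.

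### B. Decentralized nonblocking networked supervisory control

A *window* $\Theta$ assigns to every $i\in I$ and $s\in\mathcal L(G)$ a set $\Theta_i(s)$ of prefixes of $P_i(s)$ that contains $P_i(s)$. The window of a delay vector $N\in\mathbb N^n$ is
$$\Theta_i^N(s)=\{P_i(s_{-m}):0\le m\le N_i\}.$$
As in [3], [5], $N_i$ is the sum of the observation and control delay bounds of supervisor $i$.

Let $S=(S_i)_{i\in I}$, where $S_i:\Sigma_{o,i}^*\to2^{\Sigma_{c,i}}$ gives the enabled events. No restriction is placed on memory. After $s$, an event $\sigma$ is

- *possibly enabled* if, for each $i\in I^c(\sigma)$, $\sigma\in S_i(\theta)$ for some $\theta\in\Theta_i(s)$;
- *surely enabled* if, for each $i\in I^c(\sigma)$, $\sigma\in S_i(\theta)$ for all $\theta\in\Theta_i(s)$;
- *nominally enabled* if $\sigma\in S_i(P_i(s))$ for each $i\in I^c(\sigma)$.

Uncontrollable events have all three properties. The closed-loop language $L(S,\Theta)$ consists of the strings of $\mathcal L(G)$ in which every event is possibly enabled. Thus each decision may use any observation in the window, independently of earlier decisions. For $s\in L(S,\Theta)$ and $q=\delta(q_0,s)$, consider the following requirements.

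- **(R1)** Every possibly enabled event in $\Gamma(q)$ is legal at $q$.
- **(R2)** The string $s$ can be extended to a string of $\mathcal L_m(G)$ by nominally enabled events.
- **(R3)** Every possibly enabled event in $\Gamma(q)$ is surely enabled.

**Definition 1.** $S$ solves the *deterministic problem* for $\Theta$ if (R1)–(R3) hold at every $s\in L(S,\Theta)$. It solves the *robust problem* if (R1) and (R2) do. A vector $N$ is *feasible* if there is a solution for $\Theta^N$.

Under (R3), requirement (R2) is ordinary nonblockingness. In the robust problem it also says that completion never has to rely on a message being late. Unless one problem is named, our statements apply to both.

**Lemma 1.** If $\Theta_i(s)\subseteq\Theta'_i(s)$ for all $i$ and $s$, then a solution for $\Theta'$ is a solution for $\Theta$. In particular, the set of feasible vectors is downward closed.

*Proof.* Enlarging the window enlarges the closed-loop language. Whether a requirement fails at $s$ depends only on the plant state, the observations $P_i(s)$, and the sets $\Theta_i(s)$. A failure persists when these sets grow. ∎

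A prefix-closed language $L\subseteq\mathcal L(G)$ is controllable and delay coobservable for $N$ precisely when the following holds [3], [5]. For all $s\in L$ with $s\sigma\in\mathcal L(G)\setminus L$,
$$(\exists i\in I^c(\sigma))(\forall t\sigma\in L)\quad\Theta_i^N(s)\cap\Theta_i^N(t)=\emptyset.\tag{1}$$
The next lemma is essentially the existence theorem of [3].

**Lemma 2.** $N$ is feasible for the deterministic problem iff there is a nonempty $L\subseteq\mathcal L(H)$ that satisfies (1) and $L=\overline{L\cap\mathcal L_m(G)}$.

*Proof.* Given $L$, put $\sigma\in S_i(\theta)$ iff $\sigma\in\Sigma_{c,i}$ and $\theta\in\Theta_i^N(t)$ for some $t\sigma\in L$. Events that stay in $L$ are surely enabled. By (1), events that leave $L$ are not possibly enabled. Hence $S$ is a solution.

Conversely, let $L$ be the closed-loop language of a solution. If $s\in L$ and $s\sigma\in\mathcal L(G)\setminus L$, some supervisor disables $\sigma$ throughout $\Theta_i^N(s)$. By (R3), it enables $\sigma$ throughout $\Theta_i^N(t)$ whenever $t\sigma\in L$. This gives (1), and (R1) and (R2) give the remaining conditions. ∎

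We also allow vectors $N\in(\mathbb N\cup\{\omega\})^n$. Let $N[M]$ result from replacing each $\omega$ by $M$. We call $N$ feasible if $N[M]$ is feasible for every $M\in\mathbb N$, with supervisors that may depend on $M$. The *delay margin* of $N$ is the supremum of the $M$ for which $N[M]$ is feasible, or $-1$ if there is none.

## III. Computation of the Feasible Delay Bounds

Throughout this section the observations are nested. Let $A_1\subset\cdots\subset A_h$ be the distinct observable event sets. Put $A_0=\emptyset$ and $B_j=A_j\setminus A_{j-1}$, and let $p_j$ be the projection onto $A_j$. The supervisors that observe $A_j$ form *level* $j$.

Fix $N\in(\mathbb N\cup\{\omega\})^n$. Supervisor $i$ is *slow* if $N_i=\omega$ and *fast* otherwise. Let $D$ be the largest finite entry of $N$, or $0$ if there is none.

We first replace the delays of the slow supervisors by waits that the supervisors declare themselves. We then show that sufficiently long waits can be made arbitrarily long.

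### A. Waits

A *policy* is a tuple $\pi=(\pi_1,\dots,\pi_h)$. The map $\pi_j$ assigns to each $w\in A_j^*$ the decisions of the supervisors of level $j$ and one extra bit. We call $w$ a *tick* of level $j$ if this bit is $1$ and $w$ ends in a letter of $B_j$. Level $j$ is *$M$-spaced* if $|v|\ge M$ whenever $w$ and $wv$ are ticks of level $j$ and $v\in B_j^+$.

In a string $s=e_1\cdots e_k$, position $r$ is a *$j$-tick* if $e_r\in B_j$ and $p_j(e_1\cdots e_r)$ is a tick of level $j$. A *wait* is a pair of distinct $j$-ticks, for the same $j$, with no event of $A_{j-1}$ between them.

Define a window $\Theta^\pi$. For fast supervisors it is the usual window with bound $N_i$. For slow supervisors,
$$\Theta_i^\pi(s)=\{P_i(e_1\cdots e_t):0\le t\le k,\ \text{positions }t+1,\dots,k\text{ contain no wait}\}.$$
This set depends only on $p_h(s)$. The policy is *valid* if its supervisors are a solution for $\Theta^\pi$.

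**Proposition 1.**

(a) If $\pi$ is valid and all levels are $M$-spaced, its supervisors are a solution for $N[M]$.

(b) Let $k_1,\dots,k_h\ge1$ and $g=|Q|\prod_{j=1}^h(2k_j)$. If $N[g]$ is feasible, there is a valid policy whose level $j$ is $k_j$-spaced for every $j$.

*Proof.* (a) A suffix containing a wait has more than $M$ events. Hence $\Theta_i^{N[M]}(s)\subseteq\Theta_i^\pi(s)$, and Lemma 1 applies.

(b) Take a solution $S$ for $N[g]$. Declare $w\in A_j^*$ a tick iff its longest suffix in $B_j^*$ has positive length divisible by $k_j$. This defines a policy $\pi$ with the required spacing.

Put $W_j=\prod_{l\le j}(2k_l)$. We claim that a factor containing no wait has fewer than $W_j$ events of $A_j$. This is clear for $j=0$. Suppose the factor has $a<W_{j-1}$ events of $A_{j-1}$. They split it into $a+1$ pieces. Each piece has at most $2k_j-1$ events of $B_j$, since otherwise it contains two $j$-ticks. The number of events of $A_j$ is therefore at most
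$$a+(a+1)(2k_j-1)<W_j.$$

Suppose that $\pi$ is not valid. Let $s\in L(S,\Theta^\pi)$ be a shortest string at which a requirement fails.

Assume first that $s=xzy$, where $z\in(\Sigma\setminus A_h)^+$ and $\delta(q_0,xz)=\delta(q_0,x)$. For each prefix $y'$ of $y$, the strings $xy'$ and $xzy'$ have the same plant state, the same observations, and the same slow windows. The fast windows of $xy'$ contain those of $xzy'$, because only unobservable events were deleted. So $xy\in L(S,\Theta^\pi)$ and the requirement fails there. This contradicts the choice of $s$.

Thus $s$ has at most $|Q|-1$ consecutive events outside $A_h$. By the claim, each factor of $s$ without a wait has length less than $|Q|W_h=g$. Hence $\Theta_i^\pi(s')\subseteq\Theta_i^{N[g]}(s')$ for every prefix $s'$ of $s$. It follows that $s\in L(S,\Theta^{N[g]})$ and that the requirement fails at $s$ for this window too, a contradiction. ∎

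### B. Automata for valid policies

A *Büchi tree automaton* with direction set $A$ reads labeled trees $\lambda:A^*\to\Lambda$. A transition consists of a state, a label, and a successor state for each direction. A run assigns states to the nodes, starts in the initial state, and follows a transition at each node. It is accepting if every infinite branch visits accepting states infinitely often.

We use two standard facts. Büchi games, also on infinite graphs, have positional winning strategies [12]. Emptiness of a Büchi tree automaton is a finite Büchi game, solvable in polynomial time.

Let $\pi_{\le j}$ be the tree on $A_j^*$ that labels $w$ with $(\pi_1(p_1(w)),\dots,\pi_j(w))$. The following claims are proved in the Appendix.

**Claim 1.** One can construct a Büchi tree automaton $\mathcal B_h$ such that, for every policy $\pi$, $\mathcal B_h$ accepts $\pi_{\le h}$ iff $\pi$ is valid. Its size and construction time are at most $(D+2)^{\mathrm{poly}(\nu)}$ for the deterministic problem, and for the robust problem with $D=0$. For the robust problem in general, they are at most $2^{(D+2)^{\mathrm{poly}(\nu)}}$.

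**Claim 2.** Let $\mathcal B$ have directions $A$ and labels $\Lambda\times\Lambda'$. Let $A'\subseteq A$, with projection $p$. In exponential time one can construct a Büchi tree automaton $\mathcal B'$ that accepts $\lambda:(A')^*\to\Lambda$ iff $\mathcal B$ accepts $(\lambda\circ p,\lambda')$ for some $\lambda':A^*\to\Lambda'$.

Moreover, an accepting run of $\mathcal B'$ yields such a $\lambda'$ and an accepting run of $\mathcal B$ by a fixed rule. The transition of $\mathcal B$ at $w$ is determined by its state at $w$ and the transition of $\mathcal B'$ at $p(w)$.

We now define automata for $j=h,\dots,1$. Let $m_j$ be the number of states of $\mathcal B_j$. Add a counter checking that level $j$ is $(m_j+1)$-spaced, and call the result $\mathcal B_j^+$. It has $O(m_j^2)$ states. If $j>1$, apply Claim 2 to $\mathcal B_j^+$ with $A'=A_{j-1}$, removing the labels of level $j$. This gives $\mathcal B_{j-1}$.

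By construction, $\mathcal B_1^+$ accepts some tree iff there is a valid policy whose level $j$ is $(m_j+1)$-spaced for every $j$.

### C. Prolonging the waits

**Proposition 2.** Suppose that $\mathcal B_j^+$ accepts $\pi_{\le j}$. For every $M$, one can replace $\pi_j$ by an $M$-spaced map, without changing $\pi_1,\dots,\pi_{j-1}$, so that $\mathcal B_j$ accepts the resulting tree.

*Proof.* Dropping the counter gives an accepting run $\rho$ of $\mathcal B_j$ on $\pi_{\le j}$. We read $w\in A_j^*$ while maintaining a node $u=\varphi(w)$ of the old tree, an anchor $u_0$, and a timer $c$. Initially $u=\varepsilon$ and $c=0$. On a letter $a$, do the following.

1. If $c>0$ and $a\in B_j$, decrease $c$ by one. If a prefix $v$ of $u$ that is longer than $u_0$ satisfies $\rho(v)=\rho(ua)$, set $u:=v$. Otherwise set $u:=ua$.
2. In all other cases, set $u:=ua$ and $c:=0$. If the new $u$ is a tick, set $u_0:=u$ and $c:=M$.

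The new tree is $\pi_{\le j}\circ\varphi$. Only letters of $B_j$ are ever erased, so $p_{j-1}(\varphi(w))=p_{j-1}(w)$. Thus the lower levels are unchanged.

*Spacing.* A node $w$ ends in $B_j$ iff $\varphi(w)$ does. Hence $w$ is a new tick iff $\varphi(w)$ is an old tick. After a step of type 1, we have $u=u_0z$ with $z\in B_j^+$, and the states at the $|z|$ nodes following $u_0$ are distinct. So $|z|\le m_j$, and $u$ is not a tick. After a tick, the next $M$ consecutive letters of $B_j$ cause steps of type 1. The new level $j$ is therefore $M$-spaced.

*Acceptance.* In both cases $\rho(\varphi(wa))=\rho(\varphi(w)a)$. Thus $\rho\circ\varphi$ is a run on the new tree.

Along an infinite branch, infinitely many steps have type 2. A node reached by such a step remains a prefix of $u$ forever, and each such node is longer than the previous one. These nodes therefore determine an infinite branch of the old tree. Every node of that branch is a value of $u$ at some time, because $u$ grows by at most one letter per step. Infinitely many of these nodes carry accepting states. Hence $\rho\circ\varphi$ is accepting. ∎

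**Theorem 1.** Assume nested observations with $h$ levels. Let $N\in(\mathbb N\cup\{\omega\})^n$ and put
$$g_N=|Q|\prod_{j=1}^h2(m_j+1).$$
The following are equivalent:

(i) $N$ is feasible;

(ii) $N[g_N]$ is feasible;

(iii) $\mathcal B_1^+$ accepts some tree.

If they hold, one can construct supervisors, each with a finite control and at most $h$ countdown timers, that are a solution for $N[M]$ whenever the timer preset is $M$. The finite controls do not depend on $M$.

*Proof.* Clearly (i) implies (ii), and Proposition 1(b) shows that (ii) implies (iii).

Assume (iii) and fix $M$. Choose $\pi_1$ accepted by $\mathcal B_1^+$. Proposition 2 makes it $M$-spaced and accepted by $\mathcal B_1$. If $h>1$, Claim 2 supplies $\pi_2$ such that $\mathcal B_2^+$ accepts $\pi_{\le2}$. Proposition 2 makes level 2 $M$-spaced without disturbing level 1. Continuing up to level $h$ gives a valid policy with all levels $M$-spaced. By Proposition 1(a), $N[M]$ is feasible.

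It remains to describe the implementation. We show that a finite control with $j$ timers computes the transition of $\mathcal B_j$, and hence the label, at each $w\in A_j^*$.

The transition of $\mathcal B_j^+$ at the old node $u=\varphi(w)$ is determined by its state there and by the transition of $\mathcal B_{j-1}$ at $p_{j-1}(u)=p_{j-1}(w)$. This is the last part of Claim 2. For $j=1$, use instead a positional strategy in the emptiness game. By induction, the transition of $\mathcal B_{j-1}$ is computed with $j-1$ timers.

The procedure of Proposition 2 thus need not store $u$. It stores the current state of $\mathcal B_j^+$, the at most $m_j$ states following the anchor while $c>0$, and the timer $c$. Each supervisor of level $j$ runs its own copy of this machine. ∎

When $N$ has no entry $\omega$, Theorem 1 decides ordinary feasibility and produces finite-state supervisors. We can now compute the whole feasible set.

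**Theorem 2.** Assume nested observations. One can compute an integer $C$ such that, for all $N\in\mathbb N^n$,
$$N\text{ is feasible}\iff(\min\{N_1,C\},\dots,\min\{N_n,C\})\text{ is feasible}.$$
One can also list the feasible vectors in $\{0,\dots,C\}^n$, and construct finitely many designs as in Theorem 1 such that every feasible $N$ is solved by one of them with preset $\max_iN_i$.

*Proof.* Let $g(D)$ be the maximum of $D+1$ and all $g_{N}$ with $N\in\{0,\dots,D,\omega\}^n$. Put
$$D_0=0,\qquad D_{k+1}=g(D_k),\qquad C=D_n.$$
The forward implication is Lemma 1.

Suppose the truncation $N'$ of $N$ is feasible. Let $\widehat N$ result from replacing each entry of $N$ that is at least $C$ by $\omega$. We show that $\widehat N$ is feasible. If no entry was replaced, then $\widehat N=N'$.

Otherwise at most $n-1$ entries of $N'$ are below $C$. One of the $n$ open intervals $(D_k,D_{k+1})$, $0\le k<n$, therefore contains no entry of $N'$. Replace the entries of $N'$ above $D_k$ by $\omega$ to obtain $N''$. Then
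$$N''[g_{N''}]\le N''[D_{k+1}]\le N'.$$
By Lemma 1 and Theorem 1, $N''$ is feasible. So is $\widehat N\le N''$.

The design for $\widehat N$, with preset $\max_iN_i$, solves $N$. It thus suffices to apply Theorem 1 to the finitely many vectors in $\{0,\dots,C,\omega\}^n$. ∎

*Remark 1.* Eliminating one level at a time is the method of Pnueli and Rosner [13] and Kupferman and Vardi [14]. The ticks adapt the alternating-color technique of [15], also used in [10], [11]. Returning to an earlier occurrence of a state is the cycle argument of Ehrenfeucht and Mycielski [16]. The step that combines these ideas without a common clock is the definition of a wait. A wait of level $j$ contains no observation of level $j-1$, so it can be prolonged without the lower levels noticing. Proposition 1(b) shows that such waits suffice.

## IV. Computational Complexity

The input now consists of $G$, $H$, the event sets, and $N\in(\mathbb N\cup\{\omega\})^n$, with finite entries in binary.

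**Theorem 3.** Fix $h\ge1$ and assume nested observations with $h$ levels.

(a) For the deterministic problem, feasibility of $N$ is in $h$-EXPTIME. The delay margin of $N$ is either infinite or at most $\exp_h(\mathrm{poly})$ in the input size.

(b) The same holds for the robust problem when $N\in\{0,\omega\}^n$. For general $N$ it holds with $h+1$ in place of $h$.

(c) For the deterministic problem with $h=1$ and fixed $n$, the cutoff and the list in Theorem 2 can be computed in time $2^{\mathrm{poly}(\nu)}$.

*Proof.* By Claim 1, $\mathcal B_h$ is exponential in the input size, or doubly exponential in the general robust case. Each of the $h-1$ applications of Claim 2 adds one exponential. Emptiness is tested in polynomial time, and a finite margin is below $g_N$ by Theorem 1. This proves (a) and (b).

In case (c), $g(D)+2\le(D+2)^r$ for some $r=\mathrm{poly}(\nu)$. Hence $C+2\le2^{r^n}$. For fixed $n$, there are exponentially many vectors to examine, each in exponential time. ∎

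*Remark 2.* The verifiers of [5] gain their efficiency by not recording past events. Part (a) rests on a corresponding fact for synthesis: Appendix A summarizes all delayed decisions by a few shortest-path matrices.

We next show that the height $h$ cannot be lowered. The construction uses nested counters in the manner of Peterson and Reif [17]. Part (a) is their lower bound for hierarchical games, carried over to supervisors.

**Theorem 4.** Fix $h\ge1$. The following hold for both problems, with nested observations and $h$ levels.

(a) Feasibility is $h$-EXPTIME-hard, already for $N=(0,\dots,0)$.

(b) For every $m\ge2$, there is a plant with $O(m)$ states and $h+1$ supervisors for which the delay margin of $(0,\dots,0,\omega)$ is finite and at least $\exp_h(m)$.

*Proof.* **Queue machines.** A queue machine has finite sets of states and symbols, an initial state $z_0$, an initial word, and a transition map $\eta$. When it is run with length $\ell$, the symbols $x_0\cdots x_{\ell-1}$ are the initial word padded with blanks. In round $t=0,1,\dots$ it receives two bits $a,b$ and computes
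$$(z_{t+1},x_{t+\ell})=\eta(z_t,x_t,a,b),$$
until it enters a halting state.

We use two such machines. The *counter* ignores $a,b$, tags its first cell, and adds one to an $\ell$-bit number on each sweep. It halts when a carry returns to the tag, which happens in round $\ell2^\ell$.

The second machine simulates an alternating Turing machine on a circular tape. The bit $a$ resolves universal choices, and $b$ resolves existential ones. Recall that $h$-EXPTIME equals alternating space $\exp_{h-1}(\mathrm{poly})$, and that the machines may be assumed to halt on every branch [18].

Put $\ell_h=m$ and $\ell_{j-1}=\ell_j2^{\ell_j}$. We force supervisor $j\in\{1,\dots,h\}$, which has no delay, to output the symbols of a queue machine of length $\ell_j$. Levels $j\ge2$ run the counter, and level 1 runs a machine chosen below.

**The plant.** Level 1 starts in the first round. Each round has the following steps.

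1. An uncontrollable event $\alpha_0$ or $\alpha_1$ supplies $a$. An event $\beta_0$ or $\beta_1$, controlled by supervisor 1, supplies $b$.
2. The plant may start further levels by uncontrollable events $\tau_2,\dots,\tau_{h+1}$. Over the entire run, these occur at most once each and form an initial segment of this list. An uncontrollable event closes the step.
3. Each started level $j\le h$ outputs a symbol, using events controlled only by supervisor $j$.
4. An uncontrollable event ends the round.

Let $A_1=\{\alpha_0,\alpha_1,\beta_0,\beta_1\}$ and $A_j=A_{j-1}\cup\{\tau_j\}$ for $2\le j\le h$. All other events, including $\tau_{h+1}$, are unobservable. Only the states outside the rounds are marked, so a solution must enable some event whenever a supervisor has to choose.

The plant feeds the outputs of each level to that level's transition map and stores the resulting machine state. Level $j\le h$ *rings* when this state is halting. Level $h+1$ rings $m$ rounds after its start, which the plant counts itself. At the end of each round, the plant makes two checks for each $j\le h$.

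- If levels $j$ and $j+1$ started in the same round and level $j+1$ has not rung, the output of level $j$ must be the next symbol of its padded initial word.
- If level $j+1$ rings, the output of level $j$ must equal the symbol produced by the transition map of level $j$ in the round in which level $j+1$ started.

The end-of-round transition is illegal if a check fails or level 1 rejects. Otherwise the plant stops in a marked state as soon as some level rings. For fixed $h$, its size is linear in $m$ and polynomial in the size of the machine of level 1.

**The outputs are forced.** Correct outputs pass all checks, since level $j+1$ then rings exactly $\ell_j$ rounds after its start. Conversely, we show by downward induction on $j$ that, in any solution, the outputs of level $j$ are correct on closed-loop runs without $\tau_{j+1}$.

Suppose such a run has a first wrong output in round $t$, counted from the start of level $j$. Insert $\tau_{j+1}$ in round $\max\{0,t-\ell_j\}$, and never use $\tau_{j+2}$. Levels up to $j$ see no difference, so their events can be repeated. Level $j+1$ rings exactly $\ell_j$ rounds after its start, by induction or, for $j=h$, by construction. In round $t$, the first check fails if $t<\ell_j$, and the second fails otherwise. This contradicts (R1).

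(a) Let level 1 simulate the alternating machine on a given input. Choose $m$ polynomial in the input length so that $\ell_1\ge\exp_{h-1}(m)$ provides enough space. Since the outputs are forced, a solution exists iff the bits $b$ can be chosen so as to avoid rejection against all bits $a$. This happens iff the input is accepted.

(b) Let level 1 run the counter. It rings in round $\ell_0\ge\exp_h(m)$. Add supervisor $h+1$, which observes $A_1$ and controls a new unobservable event $\sigma$. Add an unmarked initial state whose only event is $\sigma$, leading to the first round. Make $\sigma$ active but illegal in the state reached when level 1 rings.

By (R2), every solution enables $\sigma$ on the empty observation. Every solution also has a run of one fixed length in which level 1 rings, namely a run without $\tau_2$. If the delay bound is at least this length, $\sigma$ is possibly enabled at the end. Hence the margin is finite.

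For a bound of $\ell_0$, use the correct outputs and enable $\sigma$ only on the empty observation. More than $\ell_0$ events of $A_1$ precede the illegal occurrence of $\sigma$, so (R1)–(R3) hold. ∎

## V. Application in Traffic Control

A small example shows the role of the timers. A side road and a main road share a junction. A side-road vehicle must first be let through ($\gamma$). A main-road vehicle then arrives ($\alpha$), waits while a detector reports its presence ($\kappa$), and is released ($\beta$). After that, no side-road vehicle may enter. The plant is
$$0\xrightarrow{\gamma}1\xrightarrow{\alpha}2\xrightarrow{\beta}3\xrightarrow{\gamma}4,\qquad 2\xrightarrow{\kappa}2.$$
Only state 3 is marked, and only the transition to state 4 is illegal. A local supervisor has $\Sigma_{o,1}=\{\kappa\}$ and $\Sigma_{c,1}=\{\beta\}$. A remote supervisor has $\Sigma_{o,2}=\{\alpha,\kappa\}$ and $\Sigma_{c,2}=\{\gamma\}$.

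For the deterministic problem, the feasible set is
$$\{(N_1,N_2):N_1=0\ \text{ or }\ N_2\le1\}.$$

For sufficiency, let supervisor 2 enable $\gamma$ only on the empty observation. If $N_2\le1$, supervisor 1 can always enable $\beta$. If $N_1=0$, it enables $\beta$ once it has seen $N_2$ reports. In both cases, every observation in the window of supervisor 2 at state 3 contains $\alpha$.

For necessity, note that $\gamma$ must be enabled on the empty observation. If $N_1\ge1$, then (R3) forces the same decision on $\beta$ after $k$ and $k+1$ reports, for every $k$. By (R2), $\gamma\alpha\beta$ is in the closed loop. For $N_2\ge2$, the illegal $\gamma$ is then possibly enabled.

Thus $(0,\omega)$ is feasible. No single design works for all $N_2$, because each design admits some string $\gamma\alpha\kappa^k\beta$ and fails for $N_2\ge k+2$. For the robust problem, the counting design works for every pair $(N_1,N_2)$.

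## VI. Supervisors with Arbitrary Observations

Nonblocking decentralized synthesis is undecidable in general [19], [20]. The following version shows that any two incomparable observable event sets suffice. Its proof uses agreement between two players, as in [21].

**Proposition 3.** Fix observable event sets that are not nested. Let the plant, which may have further unobservable events, the specification, and the controllable event sets be the input. Then feasibility of $(0,\dots,0)$ is undecidable.

*Proof.* Say $a\in\Sigma_{o,1}\setminus\Sigma_{o,2}$ and $b\in\Sigma_{o,2}\setminus\Sigma_{o,1}$. We reduce from the halting problem for deterministic two-counter machines [22].

For a machine with instructions $0,\dots,r-1$, encode instruction $l$ and counter values $u,v$ by $r2^u3^v+l$. Each step multiplies the coefficient of $r$ by 2 or 3, or tests its divisibility and divides. Applying these rules to all positive coefficients gives a partial function $f$ on $\mathbb N$. Its graph is a finite union of sets of the form
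$$\{(ck+d,\ c'k+d'):k\in\mathbb N\}.$$
The diagonal, the pair $(x_0,x_0)$ for the initial code, and the set of pairs $(x,x)$ with the halting instruction have this form too.

The plant chooses one of these sets unobservably and generates $a^db^{d'}(a^cb^{c'})^k$ for some $k$, followed by an unobservable exit event. All these events are uncontrollable. Supervisor 1 and then supervisor 2 output a bit through unobservable events that they alone control. Only the final states are marked. The last event is legal iff the bits agree, equal $1$ in the initial-code branch, and equal $0$ in the halting branch.

By (R1) and (R2), the diagonal branch forces both supervisors to enable the same single bit $\chi(x)$ on $a^x$ and $b^x$. A solution therefore exists iff some $\chi:\mathbb N\to\{0,1\}$ has $\chi(x_0)=1$, vanishes on the halting codes, and satisfies $\chi(f(x))=\chi(x)$ wherever $f$ is defined.

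No such $\chi$ exists if the machine halts. If it does not halt, let $\chi(x)=0$ exactly when the orbit of $x$ reaches a halting code. ∎

For the deterministic problem, one part of the feasible set is simple for every architecture. The next result also explains why a fast supervisor is needed to obtain the large margins of Theorem 4 in that problem.

**Proposition 4.** Let the observations be arbitrary, and let $N_i\ge|Q|$ for all $i$. If $N\in\mathbb N^n$ is feasible for the deterministic problem, then some constant supervisors are a solution for every delay vector.

*Proof.* Let $S$ be a solution with closed-loop language $L$, and let $E(s)$ be the set of events nominally enabled after $s$. If $su\in L$, $|u|\le|Q|$, and $\sigma$ is active after $su$, then (R3) gives
$$su\sigma\in L\iff\sigma\in E(s).\tag{2}$$

We show by induction on $s\in L$ that $E(s)$ and $E(\varepsilon)$ agree on $\Gamma(q)$ for every $q$ reachable from $\delta(q_0,s)$ by events of $E(\varepsilon)$. This is trivial for $s=\varepsilon$.

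Let $se\in L$. By (2) and the hypothesis, $e\in E(\varepsilon)$. Suppose $q$ is reached from $\delta(q_0,se)$ by $u\in E(\varepsilon)^*$, where we may take $|u|<|Q|$. Applying (2) and the hypothesis along $u$ gives $seu\in L$. Now apply (2) to $seu$ from both $s$ and $se$. It shows that $E(se)$ agrees on $\Gamma(q)$ with $E(s)$, and hence with $E(\varepsilon)$.

Consequently the constant supervisors $S_i(\varepsilon)$ generate $L$, and they are unaffected by delays. ∎

## VII. Conclusion

For nested observations, we have computed the set of all delay bounds under which safe and nonblocking decentralized control is possible, together with finitely many timer-based designs that cover it. For deterministic control with a fixed number of levels, binary or arbitrarily large bounds leave the complexity class of the delay-free problem unchanged. We have also determined the height of the largest finite delay margins.

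Two quantitative questions remain. For $h\ge2$, our bound on the cost of listing the entire feasible set exceeds the cost of one feasibility test. For the robust problem with general binary bounds, our upper and lower complexity bounds differ by one exponential.

## Appendix

### A. Proof of Claim 1

Let $S$ be the supervisors of $\pi$. For the robust problem, put $L=L(S,\Theta^\pi)$. For the deterministic problem, let $L$ be the language generated by the nominally enabled events. If (R3) holds throughout this language, it equals $L(S,\Theta^\pi)$ by induction on length. In both cases, $\pi$ is therefore valid iff the requirements hold throughout $L$.

We first build a deterministic monitor that reads the directions and labels along $w=a_1\cdots a_k\in A_h^*$. It computes
$$Q(w)=\{\delta(q_0,s):s\in L,\ p_h(s)=w\}$$
and detects failures of (R1), and of (R3) when required, at these strings.

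For a pair $(i,\sigma)$ with $\sigma\in\Sigma_{c,i}$, call the decision "enable" or "disable" *available* after $s$ if $S_i$ takes it on some observation in $\Theta_i^\pi(s)$. Failures of (R1) and (R3) depend only on the plant state and the available decisions. They persist when more decisions become available. The monitor always stores the current label.

**Slow pairs.** For each decision, consider the suffix read since that decision was last current. Store "unavailable" if the decision was never current or if the suffix contains a wait. Otherwise store the set of levels $j$ for which the suffix has a $j$-tick with no later event of $A_{j-1}$. This record has $2^h+1$ values and is updated from the next direction and label. It is the same for all $s$ with $p_h(s)=w$.

**Fast pairs, robust problem.** The *age* of a decision after $s$ is the least $m\le N_i$ such that it is taken on $P_i(s_{-m})$, or $\infty$ if there is none. On each event, the age becomes $0$ if the decision is current. Otherwise it increases by one, becoming $\infty$ above $N_i$.

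The monitor stores the set of all tuples of a plant state and ages that arise from strings of $L$ with projection $w$. This is a subset construction over at most $|Q|(D+2)^{2n|\Sigma|}$ tuples. If $D=0$, the current label determines the ages, and a subset of $Q$ suffices.

**Fast pairs, deterministic problem.** Let $t_1<\cdots<t_r$ be the positions of $w$ at which some fast pair most recently changed its decision. Then $r\le n|\Sigma|$.

Cut a string $s\in L$ with $p_h(s)=w$ immediately before the events $a_{t_1},\dots,a_{t_r}$, so that $s=s_0s_1\cdots s_r$. The current decision of a pair is always available. If its last change occurred at $t_c$, the opposite decision is available iff
$$|s_c|+\cdots+|s_r|\le N_i.\tag{3}$$
If it never changed, the opposite decision is unavailable.

The monitor stores:

- the index $c$ of each pair that has changed;
- the set of plant states that can be reached by $s_0$;
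- for each $c\ge1$, a matrix $T_c$, where $T_c(q,q')$ is the least length of a nominally enabled string from $q$ to $q'$ that can serve as $s_c$.

Finite entries above $D$ are stored as $D+1$, and $\infty$ means that no string exists.

Nominal enablement within a piece depends only on the labels along $w$. Once their end states are fixed, the pieces can therefore be chosen independently. By (3), shortest pieces make the most decisions available. Enumerating the sequences of $r+1$ end states thus determines $Q(w)$ and all failures of (R1) and (R3).

To update the record, compute the matrix for the next observed event followed by unobservable events. The observed event uses the old decisions, and the unobservable events use the new ones. If a fast decision changes, append this matrix to the list. Otherwise combine it with the last piece. Then remove the cuts that are no longer needed. Adjacent matrices are combined by the truncated min-plus product, and a matrix is combined with the initial state set by taking the image of that set.

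This monitor has at most $(D+3)^{n|\Sigma||Q|^2}2^{\mathrm{poly}(\nu)}$ states.

**Nonblockingness.** The tree automaton runs the monitor on every branch and has no transition where a failure is detected. To check (R2), we use the breakpoint method of Miyano and Hayashi [23].

At each node $w$, the automaton guesses an active, nominally enabled event for each unmarked $q\in Q(w)$. The guessed unobservable events must not form a cycle. It also keeps a set $O\subseteq Q(w)$ of pending states, initially empty. States with $O=\emptyset$ are accepting.

At such a state, the automaton first refills $O$ with $Q(w)$. It then follows the guessed events from each pending plant state. If a marked state is reached, the obligation is dropped. If an observable event $a$ comes first, its target is put in the pending set of the child $wa$.

If (R2) holds, guess the first events of shortest completions. Every pending set then empties after finitely many steps on every branch, so the run is accepting.

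Conversely, suppose the guessed path from some $q\in Q(w)$ never reaches a marked state. It has no unobservable cycle, so it follows an infinite branch. It stays within the sets $Q(\cdot)$, because $L$ is closed under nominally enabled events. After the next refill on this branch, it remains pending forever. The run is therefore not accepting.

The guesses and pending sets add a factor $2^{\mathrm{poly}(\nu)}$, which gives the stated bounds. ∎

### B. Proof of Claim 2

Let $X$, $x_0$, and $F$ be the state set, initial state, and accepting set of $\mathcal B$. Call the directions in $A\setminus A'$ *hidden*.

Given $\lambda$, consider a game on positions $(v,x)\in(A')^*\times X$, starting at $(\varepsilon,x_0)$. The first player chooses a transition from $x$ whose label has first component $\lambda(v)$, and loses if there is none. The second player chooses $a\in A$. Play moves to $(v\,p(a),x_a)$, where $x_a$ is the successor in direction $a$. The first player wins if $F$ is visited infinitely often.

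A winning strategy is exactly a choice of $\lambda'$ with an accepting run on $(\lambda\circ p,\lambda')$. By positional determinacy, it can be given by partial maps $f_v$ from states to transitions.

The states of $\mathcal B'$ are the pairs $(U,O)$ with $O\subseteq U\subseteq X$. The initial state is $(\{x_0\},\emptyset)$, and a state is accepting if $O=\emptyset$. At a node, $\mathcal B'$ guesses a partial map $f$ compatible with the label. Let $\overline U$ be the set reached from $U$ by hidden moves under $f$. We require that $f$ be defined on $\overline U$ and that no cycle of hidden moves lie in $\overline U\setminus F$.

Put $O^+=O$ if $O\ne\emptyset$, and $O^+=U$ otherwise. Let $\overline O$ be the set of endpoints of hidden paths, possibly of length zero, that start in $O^+$ and have all their states outside $F$. The successor in direction $a\in A'$ is
$$(f^a(\overline U),\ f^a(\overline O)),$$
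where $f^a(x)$ is the $a$-successor in the transition $f(x)$. This construction takes exponential time.

Consider an accepting run of $\mathcal B'$, with any maps $f$ that justify its transitions. A play that eventually stays at one node visits $F$ infinitely often, by the cycle condition. Any other play follows an infinite branch and visits $F$ between consecutive nodes with $O=\emptyset$. The maps therefore form a winning strategy.

Conversely, a positional winning strategy satisfies the cycle condition and defines a run of $\mathcal B'$. If $O$ were nonempty from some point of a branch onward, König's lemma would give a consistent play that eventually avoids $F$. Hence the run is accepting.

Finally, fix one justifying map $f$ for each transition of $\mathcal B'$. This gives the rule in the last part of the claim. ∎
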